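\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spp}{sp}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\sW}{\mathsf W}
\newcommand{\sT}{\mathsf T}
\newcommand{\wick}[1]{{:}#1{:}}

\title{The Effective Channel and the Optimality of Expectation Propagation under Arbitrary Measurement Matrices}
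\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation propagation (EP) and approximate message passing are analyzed by showing that the denoiser sees the signal through a Gaussian channel. Existing proofs need a measurement matrix that is random or strongly delocalized. We prove an effective-channel theorem for \emph{every} matrix of bounded operator norm, with an i.i.d.\ signal and Gaussian noise. The channel is in general not scalar but sparse. It is produced by the EP recursion that keeps the large entries of its covariance matrix instead of the diagonal. Its precision obeys a closed, monotone state evolution, and successive differences of the messages are, locally, observations of the signal in independent Gaussian noises. The recursion is also optimal for every matrix: after $t$ iterations its error is asymptotically orthogonal to all polynomials of degree $t$ in the measurements. Its limiting error is the exact optimum over constant-degree polynomials and over first-order methods, and equals the Bayes error for strongly log-concave priors. Consequences include a necessary and sufficient condition for scalar state evolution, the effective channel of variance profiles with both strong and weak links, and a realizable removal of the cavity memory.
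\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider the estimation of a signal $x\in\mathbb R^N$ with i.i.d.\ coordinates from
\begin{equation}\label{eq:model}
y=Ax+w,
\end{equation}
where $A\in\mathbb R^{M\times N}$ is known and $w$ is Gaussian noise. Expectation propagation (EP) \cite{Minka,OW} and approximate message passing (AMP) alternate between a linear module and a prior module. Their theory rests on one claim: the message delivered to the prior module behaves like the output of a scalar Gaussian channel. The precision of that channel follows a deterministic recursion, the state evolution (SE). This claim has been established one class of matrices at a time.

Xiao and Slock \cite{XS} asked what remains of it without isotropy. For Gaussian matrices whose variance profile is bounded above and below, they describe the cavity error of diagonal EP as a Gaussian process with memory, and remove the memory by an oracle correction. They leave open how to obtain fresh observations from the iterates themselves, and what happens for non-Gaussian or sparse profiles.

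A more basic question lies behind these. A measurement matrix may mix a few strong couplings with many weak ones, and it need not be random at all. A scalar channel cannot describe such a matrix, because a strongly coupled neighbor is not Gaussian noise. Is there nevertheless an effective channel for every matrix? Does it determine the smallest error that a broad class of efficient estimators can reach? We answer both questions affirmatively, assuming nothing about $A$ except a bound on its norm.

\subsection{Proof Strategy and Main Technical Difficulty}
When $A$ is fixed, neither Gaussian conditioning nor a local law is available. Smallness of entries is not even preserved by products. If $H$ is the normalized Walsh--Hadamard matrix, then $HDH$ is a permutation matrix for suitable diagonal sign matrices $D$. Strong couplings can therefore appear at any iteration.

We first split every bounded matrix into a sparse part and a flat part, the latter having vanishing entries. In the large-system limit, keeping the large entries is a conditional expectation onto an algebra. It can thus take over the role that the diagonal plays in EP.

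We then construct two orthogonal spaces of random vectors, one of extrinsic errors and one of locally Gaussian noises. Flat matrices map the first into the second. All randomness comes from $x$ and $w$, and the proof is an induction on operator norms of coefficient tensors. The SE follows from this orthogonality.

For optimality, we tilt the model by $e^{\theta^\top y}$. An error is orthogonal to polynomials of degree $t$ exactly when its tilted mean vanishes through order $t$ in $\theta$. We show that each EP iteration raises this order by at least one.

\subsection{Related Work}
SE is known for i.i.d.\ Gaussian matrices \cite{BM}, for variance profiles with diverging row degrees \cite{BHX,Hachem}, and for orthogonally invariant matrices \cite{MP,RSF,Tak20}. Universality results reduce the randomness needed \cite{WZF}. Dudeja, Sen, and Lu \cite{DSL} require only random column signs, but every power of $A^\top A$ must be entrywise within $N^{-1/2+\epsilon}$ of a multiple of the identity. Gorini, Jones, Kunisky, and Pesenti \cite{GJKP} treat deterministic matrices with comparable delocalization, and construct an AMP algorithm under a cactus condition on the traffic distribution. They allow deterministic initial vectors, whereas we use the randomness of the signal and noise. These delocalization hypotheses exclude strong couplings.

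Bayes AMP is optimal among first-order methods for i.i.d.\ designs \cite{CMW}. In the low-degree estimation framework of \cite{SW}, Montanari and Wein \cite{MW} proved its optimality among constant-degree polynomials for rank-one estimation. That result has since been extended to growing degree \cite{Li,FJSW}. Our degree is constant, but the matrix is arbitrary and the coefficients of the polynomials may depend on it in any way.

Several ingredients are borrowed. EP with a prescribed non-diagonal structure appears in \cite{MQ,OW}, and the divergence-free principle in \cite{MP}. The nested covariances of Bayes-optimal messages were found for invariant matrices in \cite{Tak22,LHK}. Our algebraic setting was suggested by the use of freeness in EP \cite{CO}, by freeness over the diagonal \cite{ACDGM}, and by ultraproduct methods \cite{Popa}. Gaussianity through vanishing contractions goes back to \cite{NP}, and our tilt is a version of the $S$-transform of white-noise analysis.

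\subsection{Contributions}
First, we identify the effective channel of an arbitrary matrix and prove its SE, including the joint law of all iterations. Second, we prove that this channel determines the optimal constant-degree and first-order errors. Dense problems are thereby reduced to sparse ones. Third, we characterize when the channel is scalar, compute it for mixed sparse and dense profiles, and show which memory correction can be realized.

The number of iterations and the degree are fixed before the large-system limit is taken, and no rate is claimed. Our recursion uses expected posterior covariances. For the recursion of \cite{XS}, which uses realized posterior variances, we prove a lower bound on the error rather than an SE.

\subsection{Organization}
Section~\ref{sec:prelim} contains the preliminaries, Section~\ref{sec:model} the recursion, and Section~\ref{sec:main} the results. Sections~\ref{sec:dyn} and~\ref{sec:opt} prove the two theorems, and Section~\ref{sec:cons} their consequences. Section~\ref{sec:end} concludes. The appendices construct the two orthogonal spaces.

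\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All objects are sequences indexed by $n$, with arbitrary dimensions $M=M_n$ and $N=N_n$. The index is suppressed, and ``bounded'' means bounded uniformly in $n$. An arbitrary sequence of matrices has no limit, so we fix a free ultrafilter on $\mathbb N$. The symbols $o(1)$ and $\lim$, when written without a subscript, refer to it. Every bounded numerical sequence then converges. Convergence to zero along every free ultrafilter is ordinary convergence.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. For deterministic $N\times N$ matrices $X$ and random vectors $u,v\in\mathbb R^N$, set
\[
\tr X=\lim \tfrac1N\operatorname{Tr}X,\qquad
\|X\|_2^2=\tr X^\top X,\qquad
\langle u,v\rangle=\lim\tfrac1N\E u^\top v,\qquad
\|u\|_2^2=\langle u,u\rangle .
\]
Objects at $\|\cdot\|_2$-distance zero are identified, and closures refer to this norm.

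Let $\cM$ be the algebra of matrices with bounded operator norm. In $\cM$, the relation $X\succeq0$ means that $X$ has a positive semidefinite representative. Random vectors with bounded $N^{-1}\E\|u\|^2$ form a Hilbert space. Within it, let $\cH$ be the closure of the centered vectors with bounded covariance matrix. Approximation by such vectors gives two facts for $u\in\cH$. The vector $Xu\in\cH$ is well defined for $X\in\cM$, and is continuous in $X$ on sets of bounded operator norm. Also, the variances $\E u_j^2$ are asymptotically uniformly integrable when $j$ is chosen uniformly.

\subsection{Definitions}

\begin{definition}[Sparse and flat matrices]
A matrix is \emph{sparse} if its entries, and the numbers of nonzero entries in its rows and columns, are bounded. The closure of the sparse matrices in $\cM$ is denoted by $\cS$. An element of $\cM$ is \emph{flat} if it has a representative with $\max_{j,l}|X_{jl}|=o(1)$.
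\end{definition}

By K\H onig's edge-coloring theorem, a sparse matrix is a finite sum of products of a bounded diagonal matrix and a permutation matrix.

\begin{definition}[Local maps]
A \emph{window} of size $k$ is a family $U_j=\{\sigma_1(j),\ldots,\sigma_k(j)\}$, where the $\sigma_l$ are permutations of $\{1,\ldots,N\}$ and $k$ does not depend on $n$. For a finite tuple $u$ of vectors, a \emph{local map} has the form $\eta(u)_j=\eta_j(u_{U_j})$, where the $\eta_j$ have uniformly bounded Lipschitz constants. For a \emph{local polynomial}, the $\eta_j$ are instead polynomials with bounded degrees and coefficients. The space $\Loc(u)$ is the closure of the vectors $\eta(u)-\E\eta(u)$ over all local maps $\eta$.
\end{definition}

\begin{definition}[Local equivalence and local covariance]
Two tuples are \emph{locally equivalent}, written $u\simeq u'$, if for every window
\[
\lim\frac1N\sum_j W_2^2\big(\operatorname{Law}(u_{U_j}),\operatorname{Law}(u'_{U_j})\big)=0,
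\]
where $W_2$ is the quadratic Wasserstein distance. For $u,v\in\cH$ and $C\in\cS$, we write $[u,v]=C$ if $\langle u,Sv\rangle=\tr CS^\top$ for all $S\in\cS$.
\end{definition}

Local maps are Lipschitz for $\|\cdot\|_2$. Local equivalence preserves inner products, passes to limits, and persists when the same local map is adjoined to both tuples. We have $[Su,S'v]=S[u,v]S'^\top$ for $S,S'\in\cS$, and $[u,u]\succeq0$. Testing with signed permutation matrices shows that, for every window,
\begin{equation}\label{eq:window}
[u,v]=C\quad\Longrightarrow\quad
\lim\frac1N\sum_j\sum_{i,l\in U_j}|\E u_iv_l-C_{il}|=0 .
\end{equation}

Call a tuple \emph{moderate} if $\max_j\E\|u_j\|^p$ is bounded for every $p$. Clipping the arguments shows that centered local polynomials of a moderate $u$ lie in $\Loc(u)$. For the same reason, a local polynomial may be adjoined to two locally equivalent moderate tuples.

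\subsection{Results}
After complexification, $\cM$ is a tracial ultraproduct of matrix algebras, hence a finite von Neumann algebra, and $\cS$ is a von Neumann subalgebra. We use the following standard consequences \cite{SS}.
\begin{itemize}
\item $\cS$ is closed under inverses, continuous functions of symmetric elements, and bounded monotone limits.
\item Each element of $\cS$ is a limit of sparse matrices that are uniformly bounded in $\cM$. In particular, a closed subspace of $\cH$ that is invariant under sparse matrices is invariant under $\cS$.
\item The orthogonal projection $\spp:\cM\to\cS$ exists, preserves order and trace, and satisfies $\spp(SXS')=S\spp(X)S'$ for $S,S'\in\cS$.
\item A positive functional on $\cS$ dominated by $\tr$ has a density $\Sigma\in\cS$ with $0\preceq\Sigma\preceq I$.
\end{itemize}
Let $X^{>a}$ retain only the entries of $X$ whose modulus exceeds $a$.

\begin{lemma}[Sparse--flat decomposition]\label{lem:split}
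For $X\in\cM$, we have $\spp(X)=\lim_{a\downarrow0}X^{>a}$, and $X-\spp(X)$ is flat. Moreover, $X$ is flat if and only if $\spp(X)=0$, if and only if $\chi:=N^{-1}\sum_{j,l}X_{jl}^4=o(1)$.
\end{lemma}

\begin{IEEEproof}
The matrix $X^{>a}$ is sparse, with at most $\|X\|^2/a^2$ nonzero entries in each row and column. Its increments in $a$ are orthogonal, so it is Cauchy as $a\downarrow0$. For sparse $S$ we have $|\tr (X-X^{>a})S^\top|\le C_Sa$. The limit is therefore the projection.

If $\spp(X)=0$, then $\|X^{>a}\|_2^2=\tr X(X^{>a})^\top=0$. Hence $\lim\chi\le Ca^2$ for all $a$. If $\chi=o(1)$, at most $\chi^{1/2}N$ rows contain an entry larger than $\chi^{1/8}$ in modulus. Setting these rows to zero shows that $X$ is flat. Finally, a flat matrix is orthogonal to every sparse matrix.
\end{IEEEproof}

\begin{lemma}[Polynomial approximation]\label{lem:poly}
Let $u$ be moderate and $u\simeq u'$, where $\max_j\E e^{c\|u'_j\|}$ is bounded for some $c>0$. Then centered local polynomials of $u$ are dense in $\Loc(u)$.
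\end{lemma}

\begin{IEEEproof}
For $c'>0$, polynomials approximate every Lipschitz function on $\mathbb R^d$ in the norm $\sup_v|\phi(v)|e^{-c'\|v\|}$. Indeed, suppose that a finite signed measure $m$ annihilates all functions $p(v)e^{-c'\|v\|}$. The Fourier transform of $e^{-c'\|v\|}m$ is analytic and vanishes to infinite order at zero, so $m=0$.

By the Arzel\`a--Ascoli theorem, the functions $\eta_j-\eta_j(0)$ of a local map are precompact in this norm. Finitely many polynomials thus approximate all of them. For small $c'$ this proves the claim for $u'$, and local equivalence transfers it to $u$.
\end{IEEEproof}

For a centered random vector $v$, the Appell tensor $\wick{v^{\otimes k}}$ is the $k$th derivative of $e^{\theta^\top v}/\E e^{\theta^\top v}$ at $\theta=0$. Let $z=(x,w)$ be as in Assumption~\ref{ass} below. For a tensor $K$ of order $k$, put $\sW(K)=K\cdot\wick{z^{\otimes k}}$. This variable is centered if $k\ge1$.

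Call the slots of tensors $K^1,\ldots,K^r$ their \emph{legs}. A \emph{contraction} is specified by disjoint sets of legs, called \emph{blocks}, each meeting at least two of the tensors. The legs in a block of size $l$ receive a common index $i$, which is summed with weight the $l$th cumulant of $z_i$. The other legs remain free. The diagram formulas \cite{GS} are as follows.
\begin{itemize}
\item[(D1)] The product $\prod_a\sW(K^a)$ is the sum of $\sW(K)$ over all contractions $K$.
\item[(D2)] The joint cumulant of $\sW(K^1),\ldots,\sW(K^r)$ is the sum of the contractions that have no free leg and whose blocks connect all $r$ tensors.
\end{itemize}

\begin{lemma}[Dimension-free bounds]\label{lem:norm}
Consider a sum of products of tensor entries in which each index occurs in at least two tensors. Its modulus is at most the product of the Frobenius norms. Consequently $\E\sW(K)^{2p}\le C\|K\|_F^{2p}$. If $\Phi=\sum_{k\le t}K_k\cdot\wick{y^{\otimes k}}$ with symmetric $K_k$, then $(\E\Phi^2)^{1/2}$ is comparable to $\sum_k\|K_k\|_F$. The constants depend only on the orders, $p$, the prior, and the bound on $\|A\|$.
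\end{lemma}

\begin{IEEEproof}
For the first claim, apply the Cauchy--Schwarz inequality to one index at a time. The moment bound follows from (D1). It gives the upper bound on $\E\Phi^2$, because $y$ is a bounded linear image of $z$. Conditionally on $x$, the tensor $K_t$ is the top Hermite coefficient of $\Phi$ in $w$. Hence $t!\|K_t\|_F^2\le\E\Phi^2$. Subtract the top term and repeat.
\end{IEEEproof}

\section{System Model and Sparse Expectation Propagation}\label{sec:model}

\subsection{Assumptions}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
In \eqref{eq:model}, $A$ is deterministic and $\|A\|\le L$. The coordinates of $x$ are i.i.d.\ with a fixed law $P_X$ that has mean zero, variance one, and an exponential moment. The noise $w\sim\mathcal N(0,I_M)$ is independent of $x$.
\end{assumption}

The normalizations are obtained by centering and scaling. A random matrix independent of $(x,w)$ is covered by conditioning on it. We write $J=A^\top A$ and $\xi=A^\top w$, so that $A^\top y=Jx+\xi$. Let $v(b;\pi)$ be the variance of the law proportional to $e^{bs-\pi s^2/2}P_X(ds)$. Let $\mmse(\pi)>0$ be the Bayes error in the scalar Gaussian channel of precision $\pi$.

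\subsection{Sparse Expectation Propagation}
For $\Pi\in\cS$ with $0\preceq\Pi\preceq L^2I$, the \emph{sparse channel} of precision $\Pi$ is
\begin{equation}\label{eq:channel}
\tilde b=\Pi x+\tilde\zeta,\qquad \tilde\zeta=\Pi^{1/2}g,
\end{equation}
where $g$ is standard Gaussian and independent of $x$. Centered local maps of $(x,g)$ have bounded covariance, so $\Loc(\tilde b)$ is an $\cS$-invariant subspace of $\cH$. Let $\eta_\Pi(\tilde b)$ be the orthogonal projection of $x$ onto it. This is the best local denoiser. Its error and local error covariance are
\[
\tilde e=x-\eta_\Pi(\tilde b),\qquad \Sigma(\Pi)=[\tilde e,\tilde e].
\]
The latter exists and satisfies $\mmse(L^2)I\preceq\Sigma(\Pi)\preceq I$, because
\[
\mmse(L^2)\|S\|_2^2\le\|S\tilde e\|_2^2\le\|S\|_2^2\qquad(S\in\cS).
\]
The upper bound follows from $S\tilde e\perp S\eta_\Pi(\tilde b)$. The lower bound holds because \eqref{eq:channel} is a degraded version of the channel of precision $L^2I$.

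If $(x,b)\simeq(x,\tilde b)$, the centered local maps that converge to $\eta_\Pi(\tilde b)$ also converge when applied to $b$. Their limit, denoted by $\eta_\Pi(b)$, is the projection of $x$ onto $\Loc(b)$.

Starting from $\Omega_1=I$, define the SE
\begin{equation}\label{eq:se}
\begin{aligned}
G_t&=(J+\Omega_t)^{-1},& D_t&=\spp(G_t),& \Pi_t&=D_t^{-1}-\Omega_t,\\
\Sigma_t&=\Sigma(\Pi_t),& \Omega_{t+1}&=\Sigma_t^{-1}-\Pi_t.
\end{aligned}
\end{equation}
Starting from $\beta_1=0$, define the messages
\begin{equation}\label{eq:ep}
\begin{aligned}
m_t&=G_t(A^\top y+\beta_t),& b_t&=D_t^{-1}m_t-\beta_t,\\
\hat x_t&=\eta_{\Pi_t}(b_t),& \beta_{t+1}&=\Sigma_t^{-1}\hat x_t-b_t .
\end{aligned}
\end{equation}
This is two-module EP in natural parameters, with thresholding in place of diagonal extraction.

\subsection{Error Recursion}
Put
\[
f_t=\Omega_tx-\beta_t,\qquad q_t=x-m_t,\qquad
\zeta_t=b_t-\Pi_tx,\qquad e_t=x-\hat x_t .
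\]
Then $f_1=x$, and substitution into \eqref{eq:ep} gives
\begin{equation}\label{eq:err}
q_t=G_t(f_t-\xi),\qquad
\zeta_t=f_t-D_t^{-1}q_t=\xi+(J-\Pi_t)q_t,\qquad
f_{t+1}=\Sigma_t^{-1}e_t+\zeta_t .
\end{equation}

\section{Main Results}\label{sec:main}

Table~\ref{tab} lists the results and the locations of their proofs.

\begin{table}[h]
\centering
\caption{Results and proofs.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Content & Proof\\
\midrule
Theorem~\ref{thm:dyn} & Effective channel of every matrix & Section~\ref{sec:dyn}\\
Theorem~\ref{thm:opt} & Optimality for every matrix & Section~\ref{sec:opt}\\
Corollaries~\ref{cor:finite}--\ref{cor:realized} & Finite sizes, scalar channels, profiles, memory & Section~\ref{sec:cons}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General Dynamic Theorem}

\begin{theorem}[Effective channel]\label{thm:dyn}
Under Assumption~\ref{ass}, the recursions \eqref{eq:se} and \eqref{eq:ep} are well defined, and the following hold.

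1) Monotonicity. We have $I=\Omega_1\preceq\Omega_2\preceq\cdots$ and $0\preceq\Pi_1\preceq\Pi_2\preceq\cdots\preceq L^2I$.

2) Gaussian channel with fresh increments. Put $\Pi_0=0$ and $\tilde b_0=0$, and let
\[
\tilde b_t-\tilde b_{t-1}=(\Pi_t-\Pi_{t-1})x+(\Pi_t-\Pi_{t-1})^{1/2}g_t,
\]
where the $g_t$ are standard Gaussian vectors independent of each other and of $x$. For every $T$,
\begin{equation}\label{eq:main}
(x,b_1,\ldots,b_T)\simeq(x,\tilde b_1,\ldots,\tilde b_T).
\end{equation}
If $N\to\infty$, the coordinate average of any local map of the left side has vanishing variance.

3) Error covariance. For every $X\in\cM$, $\|X(x-m_t)\|_2^2=\tr XG_tX^\top$.

4) Convergence. As $t\to\infty$, the triple $(m_t,\Pi_t,\Omega_t)$ converges to a limit $(m_\infty,\Pi_\infty,\Omega_\infty)$, and
\begin{equation}\label{eq:fp}
\spp\big((J+\Omega_\infty)^{-1}\big)=(\Pi_\infty+\Omega_\infty)^{-1}=\Sigma(\Pi_\infty).
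\end{equation}
\end{theorem}

If $J$ is sparse, then $\Pi_t=J$ for all $t$. Every sparse channel therefore occurs as an effective channel.

\subsection{Optimality}
Let $\cP_t$ be the space of vectors, with bounded $N^{-1}\E\|u\|^2$, whose coordinates are polynomials of degree at most $t$ in $y$. Let $\cP$ be the closure of $\bigcup_t\cP_t$. At finite size, define
\[
\mmse_{\le t}(A)=\min_{\deg\Phi\le t}\frac1N\E\|x-\Phi(y)\|^2 .
\]
A \emph{first-order estimator} is obtained from $A^\top y$ in a bounded number of steps. Each step multiplies an earlier vector by $J$ or applies a local map to earlier vectors. The polynomials and the local maps may depend arbitrarily on $A$.

\begin{theorem}[Optimality]\label{thm:opt}
Under Assumption~\ref{ass}, the following hold.

1) For every $t$, $x-m_t$ is orthogonal to $\cP_t$, and $\|x-m_t\|_2^2\le\lim\mmse_{\le t}(A)$.

2) All messages in \eqref{eq:ep} are limits of first-order estimators. Every centered first-order estimator belongs to $\cP$, even if multiplications by arbitrary elements of $\cM$ are allowed.

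3) The vector $m_\infty$ is the orthogonal projection of $x$ onto $\cP$, and
\begin{equation}\label{eq:opt}
\lim_{t\to\infty}\lim\mmse_{\le t}(A)
=\inf_{u\ \text{first-order}}\|x-u\|_2^2=\tr\Sigma(\Pi_\infty).
\end{equation}

4) If $L^2\sup_bv(b;L^2)<1$, then $m_\infty=\E[x\mid y]$, so \eqref{eq:opt} is the Bayes error. This condition holds for every $L$ when $P_X$ is strongly log-concave.
\end{theorem}

Because the sequence of matrices is arbitrary, the theorem has a consequence that involves no limit.

\begin{corollary}[All finite sizes]\label{cor:finite}
For every $P_X$, $L$, $t$, and $\epsilon>0$ there is a number $K$ with the following property. For every matrix $A$ of any size with $\|A\|\le L$, some first-order estimator has mean-squared error per coordinate at most $\mmse_{\le t}(A)+\epsilon$. Its number of steps, window sizes, and Lipschitz constants are all at most $K$.
\end{corollary}

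This bounds the complexity of the estimator, not the cost of designing it from $A$.

\subsection{Consequences: Scalar Channels, Variance Profiles, and Memory}
The \emph{diagonal recursion} is \eqref{eq:se}--\eqref{eq:ep} with $D_t=\diag(G_t)$, with the scalar posterior mean as denoiser, and with $\Sigma_t=\diag(\mmse(\pi_{t,j}))$, where $\Pi_t=\diag(\pi_{t,j})$. It is defined at every finite size.

\begin{corollary}[Exact condition for scalar SE]\label{cor:scalar}
Suppose that $v$ is bounded on $\mathbb R\times[0,L^2]$. The diagonal recursion satisfies \eqref{eq:main}, with its own diagonal precisions, if and only if its matrices $G_t$ satisfy
\begin{equation}\label{eq:incoh}
\frac1N\sum_{j\ne l}(G_t)_{jl}^4\longrightarrow0\qquad(t=1,\ldots,T).
\end{equation}
The equivalence also holds with ordinary limits on both sides.
\end{corollary}

\begin{corollary}[Strong and weak links]\label{cor:profile}
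Let $N=n$, $M/N\to\delta\in(0,\infty)$, and $A=B+W$. Here $B$ is any deterministic sparse $M\times N$ matrix, and the entries $W_{ij}\sim\mathcal N(0,s_{ij}/M)$ are independent with $0\le s_{ij}\le s_{\max}$. Almost surely, for every $t$,
\begin{equation}\label{eq:mixed}
\Pi_t=P_t+B^\top(I+Q_t)^{-1}B,
\end{equation}
where $P_t,Q_t$ are deterministic nonnegative diagonal matrices. Uniformly in $i$ and $j$, they satisfy
\begin{align*}
(Q_t)_{ii}&=\frac1M\sum_js_{ij}\big((\Pi_t+\Omega_t)^{-1}\big)_{jj}+o(1),\\
(P_t)_{jj}&=\frac1M\sum_is_{ij}\big((I+Q_t+B(\Omega_t+P_t)^{-1}B^\top)^{-1}\big)_{ii}+o(1).
\end{align*}
\end{corollary}

The strong links are thus observed in increased noise, and the weak links add one scalar channel per coordinate. The ensemble of \cite{XS} has $B=0$. The next corollary applies to it, since $s_{ij}\ge s_{\min}>0$ keeps $P_1$ bounded below.

\begin{corollary}[Memory]\label{cor:memory}
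Suppose that all $\Pi_t$ are diagonal and $\Pi_1\succeq cI$ with $c>0$. Let $h_t=\Pi_t^{-1}b_t-x$ be the cavity error. In the limiting Gaussian process, the part of $h_t$ predictable from its past is $\Pi_t^{-1}\Pi_{t-1}h_{t-1}$. Subtracting it gives the oracle-corrected message
\[
r_t=x+h_t-\Pi_t^{-1}\Pi_{t-1}h_{t-1}.
\]
This message cannot be realized:
\[
\liminf_{t\to\infty}\ \inf_\phi\|r_t-\phi(A,y)\|_2^2\ge\mmse(L^2)>0,
\]
where $\phi$ ranges over all measurable maps.
\end{corollary}

The memory is present for a constant profile as well, in agreement with \cite{Tak22}. The realizable correction is the difference $b_t-b_{t-1}$. By Theorem~\ref{thm:dyn} it is a fresh observation for every matrix, and its precision is $\Pi_t-\Pi_{t-1}$.

\begin{corollary}[Realized variances]\label{cor:realized}
Let $P_X$ be symmetric, with $v$ bounded when $\pi$ ranges over compact positive intervals. Run the diagonal EP of \cite{XS} from a zero mean, with precisions and scalar variances clipped to compact positive intervals. For any $A$ in Assumption~\ref{ass} and any fixed number of iterations, its limiting error is at least $\tr\Sigma(\Pi_\infty)$.
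\end{corollary}

\section{Proof of the General Dynamic Theorem}\label{sec:dyn}

\subsection{Proof Strategy and Induction Hypotheses}
The next proposition replaces Gaussian conditioning. The space $\cF$ will contain the extrinsic errors, and $\cG$ the cavity noises.

\begin{proposition}[Extrinsic and Gaussian spaces]\label{prop:spaces}
There are closed subspaces $\cF,\cG$ of $\cH$ with the following properties.

(a) They are orthogonal and $\cS$-invariant. We have $x\in\cF$, and $Xw\in\cG$ for every bounded $N\times M$ matrix $X$. Flat matrices map $\cF$ into $\cG$.

(b) Let $h=(h^1,\ldots,h^p)$ be a tuple in $\cG$. Let $\tilde h$ be a centered jointly Gaussian tuple, independent of $x$, with $\langle h^a,Sh^{a'}\rangle=\langle\tilde h^a,S\tilde h^{a'}\rangle$ for all $a,a'$ and all sparse $S$. Then $(x,h)\simeq(x,\tilde h)$.

(c) For every such $h$, $\Loc(x,h)\subset\cF\oplus\overline{\sum_a\cS h^a}$.
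\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:spaces}.
\end{IEEEproof}

The induction hypothesis $\mathcal R_t$ is that the recursions are defined up to $(\Omega_t,\beta_t)$ and that
\[
I\preceq\Omega_s\in\cS,\qquad f_s\in\cF,\qquad [f_s,f_r]=\Omega_r\qquad(r\le s\le t).
\]
It holds for $t=1$, because $f_1=x$ and $\Omega_1=I$.

\subsection{Linear Module}

\begin{proposition}\label{prop:linear}
Assume $\mathcal R_t$. Then $0\preceq\Pi_t\preceq L^2I$ and $\zeta_t\in\cG$. For $r\le t$ and $X\in\cM$,
\begin{equation}\label{eq:cov}
\langle q_t,Xq_r\rangle=\langle q_t,Xx\rangle=\tr G_tX^\top,\qquad [\zeta_t,\zeta_r]=\Pi_r .
\end{equation}
\end{proposition}

\begin{IEEEproof}
We have $(\Omega_t+L^2I)^{-1}\preceq G_t\preceq\Omega_t^{-1}$, and both bounds lie in $\cS$. They therefore hold for $D_t$, which gives the bounds on $\Pi_t$. The matrix $D_t^{-1}G_t-I$ has zero sparse part and is thus flat. By Proposition~\ref{prop:spaces}(a),
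\[
\zeta_t=-(D_t^{-1}G_t-I)f_t+D_t^{-1}G_t\xi\in\cG .
\]
The flat part of $X$ maps $f_r$ into $\cG$, so $\langle f_t,Xf_r\rangle=\tr\Omega_r\spp(X)^\top=\tr\Omega_rX^\top$. Since $\cM\xi\subset\cG$, it follows that
\[
\langle f_t-\xi,X(f_r-\xi)\rangle=\tr(\Omega_r+J)X^\top,\qquad
\langle f_t-\xi,Xx\rangle=\tr X^\top .
\]
Together with $G_t(\Omega_r+J)G_r=G_t$, this proves the identities for $q_t$. In particular $[q_t,q_r]=D_t$. On the other hand, $q_s=D_s(f_s-\zeta_s)$ and $\cF\perp\cG$, so
\[
D_t=D_t\big(\Omega_r+[\zeta_t,\zeta_r]\big)D_r .
\]
Hence $[\zeta_t,\zeta_r]=D_r^{-1}-\Omega_r=\Pi_r$.
\end{IEEEproof}

\subsection{Prior Module and Induction Closure}
The prior module must return an element of $\cF$. It must also lose nothing by ignoring the earlier messages.

\begin{proposition}\label{prop:prior}
Let $\zeta\in\cG$ with $[\zeta,\zeta]=\Pi\preceq L^2I$, and put $b=\Pi x+\zeta$ and $\Sigma=\Sigma(\Pi)$. Then $e=x-\eta_\Pi(b)$ is defined, $[e,x]=\Sigma$, and $e+\Sigma\zeta\in\cF$. If $\zeta'\in\cG$ and $[\zeta',\zeta]=\Pi'$, then $e\perp\Loc(\Pi'x+\zeta')$.
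\end{proposition}

\begin{IEEEproof}
Proposition~\ref{prop:spaces}(b) gives $(x,b)\simeq(x,\tilde b)$, so $e$ is defined. Since $e$ is orthogonal to the $\cS$-invariant space $\Loc(b)$, we have $[e,x]=[e,e]=\Sigma$ and $[e,b]=0$. Thus $[e,\zeta]=-\Sigma\Pi$, which means that $e+\Sigma\zeta\perp\cS\zeta$. This vector lies in $\Loc(x,\zeta)$, so it lies in $\cF$ by Proposition~\ref{prop:spaces}(c).

Project $\zeta'$ onto $\overline{\cS\zeta}$ to write $\zeta'=\lim_lS_l\zeta+h$, with $S_l$ sparse, $h\in\cG$, and $h\perp\cS\zeta$. Taking local covariances with $\zeta$ gives
\[
\|S_l\Pi-\Pi'\|_2\le L\|S_l\zeta+h-\zeta'\|_2\longrightarrow0 .
\]
Hence $\Pi'x+\zeta'=\lim_l(S_lb+h)$. By Proposition~\ref{prop:spaces}(b), $(x,b,h)\simeq(x,\tilde b,\tilde h)$ with $\tilde h$ independent of $(x,\tilde b)$. For a local map $\eta$, averaging $\eta(S_l\tilde b+\tilde h)$ over $\tilde h$ gives a local map of $\tilde b$. After centering, that vector is orthogonal to $\tilde e$. Transfer this orthogonality to $e$ and let $l\to\infty$.
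\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dyn}]
Assume $\mathcal R_t$. Propositions~\ref{prop:linear} and~\ref{prop:prior} show that $f_{t+1}=\Sigma_t^{-1}(e_t+\Sigma_t\zeta_t)$ lies in $\cF$. They also show that $e_t\perp\Loc(b_r)$ for all $r\le t$. Now $\beta_1=0$, and $\beta_r\in\Loc(b_{r-1})$ for $r\ge2$. Using $\zeta_t\in\cG$, we obtain for $r\le t+1$
\[
[f_{t+1},f_r]=\Sigma_t^{-1}[e_t,\Omega_rx-\beta_r]=\Omega_r .
\]
In particular $\Omega_{t+1}-\Omega_t=[f_{t+1}-f_t,f_{t+1}-f_t]\succeq0$. This proves $\mathcal R_{t+1}$.

Similarly, \eqref{eq:cov} gives $\Pi_t-\Pi_{t-1}=[\zeta_t-\zeta_{t-1},\zeta_t-\zeta_{t-1}]\succeq0$, which completes part 1. Proposition~\ref{prop:spaces}(b) and \eqref{eq:cov} give \eqref{eq:main}. Centered local maps of the left side of \eqref{eq:main} lie in $\cH$. The coordinate average of a vector with bounded covariance has variance $O(1/N)$, so part 2 follows by approximation. Part 3 is contained in \eqref{eq:cov}.

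The sequences $\Pi_t$ and $\Omega_t$ are monotone and bounded, so they converge. For $r\le t$,
\[
\|m_t-m_r\|_2^2=\tr(G_r-G_t),\qquad \|\zeta_t-\zeta_r\|_2^2=\tr(\Pi_t-\Pi_r).
\]
Thus $m_t$ converges, and $b_t\to b_\infty=\Pi_\infty x+\zeta_\infty$ with $[\zeta_t,\zeta_\infty]=\Pi_t$. Put $e_\infty=x-\eta_{\Pi_\infty}(b_\infty)$. By Proposition~\ref{prop:prior}, $\|e_t\|_2^2=\|e_\infty\|_2^2+\|e_t-e_\infty\|_2^2$. By continuity of each local map, $\limsup_t\|e_t\|_2\le\|e_\infty\|_2$. Hence $e_t\to e_\infty$ and $\Sigma_t=[e_t,x]\to\Sigma(\Pi_\infty)$. Passing to the limit in \eqref{eq:se} proves \eqref{eq:fp}.
\end{IEEEproof}

\section{Proof of the Optimality Theorem}\label{sec:opt}

\subsection{Tilted Means}
For a square-integrable random variable $V$, consider the formal power series
\[
\sT V(\theta)=\frac{\E[Ve^{\theta^\top y}]}{\E e^{\theta^\top y}}
=\sum_{l\ge0}\frac1{l!}\E\big[V\wick{y^{\otimes l}}\big]\cdot\theta^{\otimes l}.
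\]
We apply $\sT$ to vectors coordinatewise. For a series $\phi$, let $|\phi|_k$ be the sum of the Frobenius norms of its symmetric coefficient tensors of degrees at most $k$. This seminorm is submultiplicative. Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:Tbound}
|\sT V|_k\le C(\E V^2)^{1/2}.
\end{equation}
Write $\operatorname{av}_j$ for $\lim N^{-1}\sum_j$. By Lemma~\ref{lem:norm}, $u\perp\cP_k$ if and only if $\operatorname{av}_j|\sT u_j|_k^2=0$. For $u\in\cH$, uniform integrability and \eqref{eq:Tbound} turn this into
\begin{equation}\label{eq:criterion}
u\perp\cP_k\quad\Longleftrightarrow\quad\operatorname{av}_j|\sT u_j|_k=0 .
\end{equation}
The tilt acts on $x$ with parameter $\tau=A^\top\theta=\sT\xi$. The next proposition says that, locally, it acts on an element of $\cG$ only by a shift.

\begin{proposition}[Tilted local law]\label{prop:tilt}
Let $\zeta\in\cG$ with $[\zeta,\zeta]=\Pi\preceq L^2I$. Then $\zeta$ has a centered moderate representative such that, with $\mu=\sT\zeta$, every local polynomial $F$ and every $k$ satisfy
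\[
\operatorname{av}_j\big|\sT F_j(x,\zeta)-\Psi_j(\tau,\mu)\big|_k=0,
\qquad
\Psi_j(a,a')=\frac{\E[F_j(x,\tilde\zeta+a')e^{a^\top x}]}{\E e^{a^\top x}} .
\]
Here $\tilde\zeta$ is as in \eqref{eq:channel}.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:spaces}.
\end{IEEEproof}

\subsection{Each Iteration Gains a Degree}

\begin{proposition}\label{prop:gain}
In the setting of Proposition~\ref{prop:prior}, if $\zeta-\xi\perp\cP_t$, then $e+\Sigma(\zeta-\xi)\perp\cP_{t+1}$.
\end{proposition}

\begin{IEEEproof}
Put $k=t+1$ and use the representative of Proposition~\ref{prop:tilt}. Constants $C$ depend only on $k$, $L$, and $P_X$. Fix $\epsilon>0$. By Lemma~\ref{lem:poly}, there is a local polynomial $F$, with window $U$, such that
\begin{equation}\label{eq:F}
\|F(x,\zeta)-e\|_2=\|F(x,\tilde\zeta)-\tilde e\|_2\le\epsilon .
\end{equation}
The function $\Psi_j$ depends only on the coordinates in $U_j$, and its Taylor coefficients up to order $k$ are bounded. The series $\tau_i,\mu_i$ have bounded seminorms and no constant term.

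\emph{Step 1: equal tilts do not move the error.} We claim that
\begin{equation}\label{eq:equal}
\operatorname{av}_j|\Psi_j(\mu,\mu)|_k\le C\epsilon .
\end{equation}
The reason is that tilting $x$ and shifting $\tilde\zeta$ by the same amount has a likelihood ratio that depends only on $\tilde b$. We need to make this ratio local and to bound it independently of $F$.

For $\delta>0$, put $Y=(\Pi+\delta I)^{-1/2}$, $R=\Pi Y$, and $\nu=Y\mu=\sT(Y\zeta)$. Then $\|R\|\le L$. Choose a sparse $R'$ with $\|R-R'\|_2\le\sqrt\delta$. Choose a window $V$ such that $V_j$ contains the supports of the rows $i\in U_j$ of $R'$.

We have $[Y\zeta,Y\zeta]=Y\Pi Y\preceq I$. By \eqref{eq:window}, the covariance of $(Y\zeta)_{V_j}$ has norm at most $2$ for all but $o(N)$ indices $j$. We discard those indices, which does not affect \eqref{eq:equal}. For the others, \eqref{eq:Tbound} gives
\begin{equation}\label{eq:nu}
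\Big|\sum_{i\in V_j}c_i\nu_i\Big|_k\le C\|c\|\qquad\text{for all }c .
\end{equation}

Let $\nu^j$ be $\nu$ with the coordinates outside $V_j$ set to zero. Define
\[
\Lambda_j=\frac{\exp((\nu^j)^\top Y\tilde b)}{\E\exp((\nu^j)^\top Y\tilde b)}
=\sum_{r\ge0}\frac1{r!}(\nu^j)^{\otimes r}\cdot\wick{(Y\tilde b)^{\otimes r}} .
\]
Weighting by $\Lambda_j$ tilts $x$ by $\rho^j=R\nu^j$ and shifts $\tilde\zeta$ by the same vector. Therefore
\begin{equation}\label{eq:Lambda}
\E[F_j(x,\tilde\zeta)\Lambda_j]=\Psi_j(\rho^j,\rho^j).
\end{equation}

Fix $l\le k$, and pair the degree-$l$ coefficient of $\Lambda_j$ with a symmetric tensor $K_j$ of unit norm. The result is
\[
\Phi_j=\sum_{r\le l}\frac1{r!}\sum_{\substack{l_1+\cdots+l_r=l\\ l_1,\ldots,l_r\ge1}}
\big((Z_{l_1}\otimes\cdots\otimes Z_{l_r})K_j\big)\cdot\wick{(Y\tilde b)_{V_j}^{\otimes r}},
\]
where the rows of $Z_s$ are the degree-$s$ coefficients of the series $\nu_i$, $i\in V_j$. By \eqref{eq:nu}, $\|Z_s\|\le C$. Moreover, $Y\tilde b$ is the image of $(x,g)$ under a matrix of norm at most $L+1$. Lemma~\ref{lem:norm} thus gives $\E\Phi_j^2\le C$, whatever $F$, $V$, and $\delta$ are.

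Set $\Phi_j=0$ at the discarded indices. Then $\Phi$ is a local polynomial of the moderate vector $Y\tilde b\in\Loc(\tilde b)$, so $\Phi\perp\tilde e$. By \eqref{eq:F}, $\langle F(x,\tilde\zeta),\Phi\rangle\le C\epsilon$. Align each $K_j$ with the degree-$l$ coefficient of \eqref{eq:Lambda} and sum over $l$. This yields $\operatorname{av}_j|\Psi_j(\rho^j,\rho^j)|_k\le C\epsilon$.

It remains to compare $\rho^j$ with $\mu$. For $i\in U_j$, the choice of $V_j$ gives
\[
\rho^j_i-\mu_i=((R-R')\nu^j)_i+\sT((R'Y-I)\zeta)_i .
\]
By \eqref{eq:nu}, the seminorm of the first term is at most $C$ times the norm of row $i$ of $R-R'$. For the second term, use \eqref{eq:Tbound} and
\[
\|(R'Y-I)\zeta\|_2\le\|R'-R\|_2+\|\delta(\Pi+\delta I)^{-1}\Pi^{1/2}\|_2\le2\sqrt\delta .
\]
Also $|\rho^j_i|_k\le C$ by \eqref{eq:nu}. Hence $\operatorname{av}_j|\Psi_j(\rho^j,\rho^j)-\Psi_j(\mu,\mu)|_k\le C_F\sqrt\delta$, where $C_F$ does not depend on $\delta$. Letting $\delta\downarrow0$ proves \eqref{eq:equal}.

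\emph{Step 2: linearization in $\tau-\mu$.} The hypothesis says that $\operatorname{av}_i|\tau_i-\mu_i|_t=0$. Let $B_{ji}=\E[F_j(x,\tilde\zeta)x_i]$, which defines a sparse matrix. Taylor expansion gives
\[
\Psi_j(\tau,\mu)-\Psi_j(\mu,\mu)=\sum_{i\in U_j}(B_{ji}+\phi_{ji})(\tau_i-\mu_i),
\]
where each $\phi_{ji}$ has bounded seminorm and no constant term. Hence $|\phi_{ji}(\tau_i-\mu_i)|_{t+1}\le C_F|\tau_i-\mu_i|_t$, which vanishes on average. Proposition~\ref{prop:tilt} and \eqref{eq:equal} now give
\[
\operatorname{av}_j\big|\sT\big(F(x,\zeta)+B(\zeta-\xi)\big)_j\big|_k\le C\epsilon .
\]
Since $B-\Sigma=[F(x,\tilde\zeta)-\tilde e,x]$, we have $\|B-\Sigma\|_2\le\epsilon$. Therefore $\|(B-\Sigma)(\zeta-\xi)\|_2\le2L\epsilon$. By \eqref{eq:Tbound} and \eqref{eq:F}, we may replace $F$ by $e$ and $B$ by $\Sigma$ at a cost $C\epsilon$. Let $\epsilon\downarrow0$ and apply \eqref{eq:criterion}.
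\end{IEEEproof}

\subsection{First-Order Estimators Have Low Degree}

\begin{proposition}\label{prop:closure}
There is a closed subspace $\cQ\subset\cP\cap\cH$ that contains $Xy$ for every bounded $N\times M$ matrix $X$, is invariant under $\cM$, and contains $\Loc(u)$ for every tuple $u$ in $\cQ$. Moderate vectors are dense in $\cQ$.
\end{proposition}

\begin{IEEEproof}
Let $\cC_0$ consist of the vectors $Xy$. Given $\cC_k$, let $\cQ_k$ be the space of centered local polynomials of moderate tuples from $\cC_k$. Put
\[
\cC_{k+1}=\cC_k+\operatorname{span}\{H\beta:\ H\text{ flat},\ \beta\in\cQ_k\cap\cF\},
\qquad \cQ=\overline{\textstyle\bigcup_k\cQ_k}.
\]
By induction and Proposition~\ref{prop:spaces}(a), each $c\in\cC_k$ is a polynomial of bounded degree in $y$, and equals $Sx+h$ with $S\in\cS$ and $h\in\cG$. In particular $\cQ\subset\cP$.

The space $\cC_k$ is $\cS$-invariant. Setting to zero the coordinates of $c$ whose variance exceeds a large constant changes $c$ little, by uniform integrability. By Lemma~\ref{lem:norm}, the result is moderate. Hence moderate vectors are dense in $\cC_k$.

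A moderate tuple $c^a=S_ax+h^a$ is locally equivalent to $(S_ax+\tilde h^a)_a$, where $\tilde h$ is Gaussian with bounded variances. The latter tuple has bounded exponential moments. By Lemma~\ref{lem:poly}, $\cQ$ is therefore the closure of the union of the spaces $\Loc(c)$, over tuples $c$ from $\bigcup_k\cC_k$. It follows that $\cQ$ contains each $\cC_k$ and is stable under centered local maps. By Proposition~\ref{prop:spaces}(c) it lies in $\cH$, so it is $\cS$-invariant.

Now let $X\in\cM$. For $\beta\in\cQ_k\cap\cF$, splitting $X$ into its sparse and flat parts gives $X\beta\in\cQ$. Applying this to the generators of $\cC_k$ gives $X\cC_k\subset\cQ$.

Finally, let $u=p(c)-\E p(c)\in\cQ_k$. Let $B_a$ be the expected Jacobian of $p$ in its $a$th argument, evaluated at $(S_ax+\tilde h^a)_a$. It is sparse. Proposition~\ref{prop:spaces}(b) and Gaussian integration by parts give $\langle u,h'\rangle=\langle\sum_aB_ah^a,h'\rangle$ for all $h'\in\cG$. Hence $u-\sum_aB_ac^a\in\cQ_k\cap\cF$. By the preceding paragraph, $Xu\in\cQ$.
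\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
\emph{Part 1.} Since $\E(x-\xi)y^\top=A^\top-A^\top=0$, we have $f_1-\xi\perp\cP_1$. Suppose that $f_t-\xi\perp\cP_t$. Bounded matrices preserve $\cP_t$, so \eqref{eq:err} gives $q_t\perp\cP_t$ and then $\zeta_t-\xi\perp\cP_t$. Proposition~\ref{prop:gain} yields
\[
f_{t+1}-\xi=\Sigma_t^{-1}\big(e_t+\Sigma_t(\zeta_t-\xi)\big)\perp\cP_{t+1}.
\]
Thus $q_t\perp\cP_t$ for all $t$. For $\Phi\in\cP_t$, \eqref{eq:cov} gives $\|q_t\|_2^2=\langle q_t,x\rangle=\langle q_t,x-\Phi\rangle$. Hence $\|q_t\|_2\le\|x-\Phi\|_2$.

\emph{Part 2.} A local map of $u$ is also a local map of $u-\E u$. Proposition~\ref{prop:closure} therefore shows, step by step, that centered first-order estimators lie in $\cQ\subset\cP$, even with arbitrary multiplications. The closure of the centered first-order estimators is a subspace stable under $J$, $\cS$, and centered local maps. It is stable under $G_t$, which is an operator-norm limit of polynomials in $J+\Omega_t$. It thus contains all the messages.

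\emph{Part 3.} By parts 1 and 2, $x-m_\infty\perp\cP$ and $m_\infty\in\cP$. Centering an estimator cannot increase its error. Both optima in \eqref{eq:opt} therefore equal $\|x-m_\infty\|_2^2$, which is $\tr\Sigma(\Pi_\infty)$ by Theorem~\ref{thm:dyn}.

\emph{Part 4.} It suffices to show that $\E[x\mid y]\in\cP$. We use the Gaussian linearization of \cite{BB}. Put $B=(L^2I-J)^{1/2}$ and $\phi=Bx+g$, with $g$ an independent standard Gaussian vector. Given $(y,\phi)$, the coordinates of $x$ are independent. Their means are $\eta(A^\top y+B\phi)$, where $\eta$ is the scalar posterior mean at precision $L^2$. Its derivative is $v(\cdot;L^2)\le v_*:=\sup_bv(b;L^2)$.

The negative log-density of $\phi$ given $y$ has gradient $\phi-B\eta(A^\top y+B\phi)$. Its Hessian lies between $\kappa I$ and $I$, where $\kappa=1-L^2v_*>0$. Run the unadjusted Langevin algorithm for this law from zero, with step $a\le1$. By \cite[Th.~1]{DK}, the $W_2$ error after $k$ steps is at most
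\[
(1-\kappa a)^k\,\E[\|\phi\|^2\mid y]^{1/2}+1.65\,\kappa^{-1}\sqrt{aN}.
\]
Since $\E\|\phi\|^2\le(L^2+1)N$, its root mean square is below $\epsilon\sqrt N$ for some $a,k$ independent of $N$. The average of $\eta(A^\top y+B\phi)$ over $R$ independent runs then approximates $\E[x\mid y]$ within $v_*L\epsilon+R^{-1/2}$ in normalized root mean square. Fix a realization of the Langevin noise that does at least as well. The resulting estimator uses only local maps and multiplications by $B$, so its centered version lies in $\cP$. Let $\epsilon\downarrow0$ and $R\to\infty$.

If $P_X$ is $c$-strongly log-concave, the Brascamp--Lieb inequality gives $v_*\le(L^2+c)^{-1}$.
\end{IEEEproof}

\section{Consequences of the Two Theorems}\label{sec:cons}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:finite}]
Otherwise, choose for each $n$ a matrix $A_n$ for which $K=n$ fails. Apply parts 1 and 2 of Theorem~\ref{thm:opt} to this sequence. They give first-order estimators whose parameters are bounded in $n$, and whose error is below $\mmse_{\le t}(A_n)+\epsilon$ for infinitely many $n$. This is a contradiction.
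\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:scalar}]
By Lemma~\ref{lem:split}, \eqref{eq:incoh} says that $\spp(G_t)=\diag(G_t)$. For diagonal $\Pi$, the scalar posterior mean is a local map and is Bayes-optimal in \eqref{eq:channel}, so it equals $\eta_\Pi$. The two recursions thus agree as long as \eqref{eq:incoh} holds, and Theorem~\ref{thm:dyn} gives sufficiency.

At the first $t$ where \eqref{eq:incoh} fails, the noise in the diagonal message is $f_t-\diag(G_t)^{-1}q_t$. By \eqref{eq:cov}, its local covariance with $x$ is $I-\diag(G_t)^{-1}\spp(G_t)\ne0$. This contradicts \eqref{eq:main}. The diagonal recursion does not depend on the ultrafilter, so the equivalence holds for ordinary limits.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:profile}]
The calculation is that of the deterministic equivalents in \cite{HLN}. Almost surely $\|A\|$ is bounded. Suppose inductively that $\Omega=\Omega_t$ has a deterministic representative with $\Omega\succeq I$, and set
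\[
R=\begin{pmatrix}I&A\\A^\top&-\Omega\end{pmatrix}^{-1}.
\]
The lower right block of $R$ is $-G_t$, and its upper left block is positive definite. Negating the second block row of $R^{-1}$ gives a matrix with symmetric part at least $I$. Hence $\|R\|\le1$, and each entry of $R$ is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. By Gaussian concentration, the entries have variance $O(1/N)$, and $R-\E R$ is almost surely flat.

Let $\widehat W$ be the part of $R^{-1}$ that comes from $W$, and let $\sigma_{ac}^2$ be the variances of its entries. Integration by parts gives
\[
\E(\widehat WR)_{ab}=-\sum_c\sigma_{ac}^2\,\E[R_{cc}R_{ab}+R_{ca}R_{cb}].
\]
Dropping the second term and replacing $R_{cc}$ by its mean costs $O(1)$ in Frobenius norm. Define $(Q_t)_{ii}=M^{-1}\sum_js_{ij}\E(G_t)_{jj}$ and $(P_t)_{jj}=M^{-1}\sum_is_{ij}\E R_{ii}$. The expectation of $R^{-1}R=I$ then gives
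\[
\left\|\E R-\begin{pmatrix}I+Q_t&B\\B^\top&-\Omega-P_t\end{pmatrix}^{-1}\right\|_F=O(1),
\]
since the displayed inverse also has norm at most one. Its lower right block is $-(\Omega+P_t+B^\top(I+Q_t)^{-1}B)^{-1}$, which lies in $\cS$. This proves \eqref{eq:mixed}, and the two diagonal blocks give the equations for $P_t,Q_t$. Since $\Pi_t$ is deterministic, so is $\Omega_{t+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:memory}]
The process $\zeta_t=\Pi_th_t$ has independent increments in the limiting model. This identifies the predictable part. It also gives $r_t-x=\Pi_t^{-1}(\zeta_t-\zeta_{t-1})$, so $\|r_t-x\|_2^2\le c^{-2}\tr(\Pi_t-\Pi_{t-1})\to0$. On the other hand, $y$ is a degraded version of the channel of precision $L^2I$. Hence $\|x-\phi(A,y)\|_2^2\ge\mmse(L^2)$ for every $\phi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:realized}]
The algorithm consists of continuous coordinatewise maps of linear growth, products $(J+\Gamma)^{-1}u$, and diagonals of $(J+\Gamma)^{-1}$. Here $\Gamma=\diag(\gamma)$ is a clipped precision. Its means are odd functions of $y$, and its precisions are even.

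Append $nN$ zero rows to $A$. This changes neither $J$ nor the algorithm. It places in $\cQ$ any fixed number of independent Gaussian vectors, and hence their sign vectors $\sigma$. Let $\cQ^+$ be the closed span of $\cQ$ and the deterministic vectors with bounded entries. Moderate vectors are dense in $\cQ^+$. By truncation, $\cQ^+$ is therefore stable under continuous coordinatewise maps of linear growth. Its odd elements are centered, so they lie in $\cQ$.

Let $\gamma\in\cQ^+$ be even and let $u\in\cQ$ be odd. For small $a>0$, the series
\[
(J+\Gamma)^{-1}u=a\sum_{k\ge0}(I-aJ-a\Gamma)^ku
\]
converges geometrically. By induction its terms are odd and lie in $\cQ$. Taking $u=\sigma$ and averaging the entrywise product of $\sigma$ and $(J+\Gamma)^{-1}\sigma$ over $R$ independent sign vectors approximates the diagonal within $C/\sqrt R$. The diagonal thus lies in $\cQ^+$. By induction, all estimates of the algorithm lie in $\cQ\subset\cP$, and part 3 of Theorem~\ref{thm:opt} applies.
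\end{IEEEproof}

\section{Conclusion}\label{sec:end}
The effective-channel principle requires neither randomness nor isotropy of the matrix once the channel is allowed to be sparse. Weak couplings become Gaussian noise, strong couplings are passed to the denoiser, and message increments are fresh. The resulting recursion attains the optimal constant-degree and first-order errors for every matrix of bounded norm.

We have not determined the Bayes error of an arbitrary matrix outside the condition in part 4 of Theorem~\ref{thm:opt}. Matrices of unbounded norm, explicit bounds on $K$ in Corollary~\ref{cor:finite}, and efficient design of the local denoisers also remain to be studied.

\appendices
\section{Atoms and Their Contractions}\label{app:atoms}
An \emph{array} is a family $K=(K_j)_{j\le N}$ of tensors of a fixed order, whose indices range over the coordinates of $z=(x,w)$. Define
\[
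(XK)_j=\sum_lX_{jl}K_l,\qquad (K\otimes K')_j=K_j\otimes K'_j,\qquad \sW(K)=(\sW(K_j))_j .
\]
Atoms and sources are the arrays generated by finitely many uses of the following rules.
\begin{itemize}
\item A \emph{signal atom} is the order-one array of a permutation of $x$.
\item A \emph{source} is a signal atom, or a tensor product of at least two atoms.
\item A \emph{noise atom} is the order-one array of $Xw$ with $X$ bounded, or an array $HK$, where $K$ is a source and $H$ is bounded with $\max_{j,l}|H_{jl}|=o(1)$.
\end{itemize}
A \emph{flattening} of a tensor is a matrix obtained by assigning some legs to the rows and the others to the columns.

\begin{lemma}\label{lem:atoms}
(i) Let $K$ be an atom or a source, and let $R$ be a nonempty set of its legs. The matrix with columns indexed by $R$, and rows indexed by $j$ and the other legs, has bounded norm. In particular $\|\sum_jc_jK_j\|_F\le C\|c\|$.

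(ii) Let $K$ be a noise atom. Uniformly in $j$, every flattening of $K_j$ with legs on both sides has norm $o(1)$. Fixing one leg of $K_j$ at an index of $x$ leaves a tensor of Frobenius norm $o(1)$, uniformly in that index.
\end{lemma}

\begin{IEEEproof}
We argue by induction on the construction. Claim (i) is clear at order one and is preserved by bounded matrices. For a product, choose a factor with a leg in $R$. The matrix in question is a composition of two maps. The first applies that factor and creates the index $j$; it is bounded by induction. The second is block diagonal in $j$ and applies flattenings of the other factors. Its norm is at most the largest product of their Frobenius norms, which is bounded.

Claim (ii) is immediate at order one. Consider a flattening of $\sum_lH_{jl}K^1_l\otimes\cdots\otimes K^r_l$ with $r\ge2$. If each factor lies entirely on one side, the flattening is $\sum_lH_{jl}a_lc_l^\top$. By (i), the matrices with columns $a_l$ and $c_l$ are bounded. The norm is thus $O(\max_l|H_{jl}|)=o(1)$.

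Otherwise some factor, say $K^1$, has legs on both sides, so it is a noise atom. After transposing if necessary, $K^2$ has a column leg. Apply $K^2$ first to create the index $l$, which is a bounded map by (i). Then apply the other factors block diagonally in $l$. This map has norm $o(1)$, by the induction hypothesis for $K^1$. Finally sum over $l$ against row $j$ of $H$, a map of norm at most $\|H\|$. This proves the flattening bound.

The last assertion follows because fixing a leg selects one row of a flattening.
\end{IEEEproof}

A \emph{network} consists of $r\ge2$ tensors $K^1_{j_1},\ldots,K^r_{j_r}$ taken from atoms, at least one of them a noise atom. It may also contain a test tensor $K^0$ of positive order with $\|K^0\|_F\le1$. All legs are partitioned into blocks, subject to three conditions:
\begin{itemize}
\item Each block meets at least two tensors.
\item The atoms are connected through blocks without passing through $K^0$.
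\item Each block carries a bounded weight, which vanishes at the indices of $w$ if the block meets three or more tensors.
\end{itemize}
The value of the network is the weighted sum over one index per block. Cumulant weights satisfy the last condition because $w$ is Gaussian.

\begin{lemma}\label{lem:network}
Unless a network consists of exactly two noise atoms and no test tensor, its value is $o(1)$, uniformly in $j_1,\ldots,j_r$ and $K^0$.
\end{lemma}

\begin{IEEEproof}
Suppose first that a block meets a noise atom $K$ and at least two other tensors. Its index $i$ must be an index of $x$. Fix $i$ and bound the remaining sum by Lemma~\ref{lem:norm}. The slice of $K$ at $i$ has norm $o(1)$ by Lemma~\ref{lem:atoms}. The product of the other norms has a bounded sum over $i$, by Cauchy--Schwarz. So the value is $o(1)$.

We may now assume that every block meeting a noise atom meets exactly two tensors. Suppose that a noise atom $K$ shares blocks with two different tensors, and let $K'$ be one of them. Sum first over the blocks shared by $K$ and $K'$. These use some but not all of the legs of $K$. By the flattening bound, the resulting tensor has Frobenius norm $o(1)$. Every remaining index still occurs in at least two tensors, so Lemma~\ref{lem:norm} gives a value $o(1)$.

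In the remaining case, each noise atom has exactly one neighbor, which is an atom by connectivity. If a noise atom has another noise atom as its neighbor, the two form the whole network. This is the excluded case. If its neighbor is a signal atom, the two again form the whole network, since a signal atom has one leg. The value is then a bounded multiple of one entry of the noise atom at an index of $x$, which is $o(1)$.
\end{IEEEproof}

\section{Construction of the Extrinsic and Gaussian Spaces}\label{app:spaces}
Let $\cG_0$ be the span of the vectors $\sW(K)$ with $K$ a noise atom. Let $\cF_0$ be the span of the vectors $D\sW(K)$ with $K$ a source and $D$ bounded and diagonal. Define $\cG$ and $\cF$ as their closures. By Lemmas~\ref{lem:norm} and~\ref{lem:atoms}(i), the elements of $\cF_0$ and $\cG_0$ are centered and moderate, with bounded covariance.

Let $V_1,\ldots,V_r$, with $r\ge2$, be coordinates of $x$ or of finitely many vectors in $\cG_0$, at least one being of the latter kind. Expand their joint cumulant with $k$ copies of $z$ by (D2), and test it against a unit tensor. Each copy of $z$ has one leg, so the atoms in every term are connected among themselves. Every term is therefore a network. Lemma~\ref{lem:network} gives, uniformly in the choice of coordinates,
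\begin{equation}\label{eq:cum}
\big\|\operatorname{cum}(V_1,\ldots,V_r,\underbrace{z,\ldots,z}_{k})\big\|_F=o(1),
\end{equation}
except when $r=2$, $k=0$, and both variables come from $\cG_0$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:spaces}]
(a) Permutations preserve atoms and sources, and bounded diagonal matrices preserve $\cF_0$ and $\cG_0$. Both closures are thus $\cS$-invariant. The stated inclusions hold by construction. For a source $K$ and a noise atom $K'$, each block in the expansion of $\E\sW(K_j)\sW(K'_j)$ meets $K'_j$. Splitting $K_j$ into its factors gives a network that has at least three atoms or contains a signal atom. Lemma~\ref{lem:network} gives $\cF\perp\cG$.

(b) Let $h'$ be a Gaussian tuple, independent of $x$, with exactly the covariance of $h$. Suppose first that $h$ is in $\cG_0$. By \eqref{eq:cum} with $k=0$, the joint moments of $(x,h)$ and $(x,h')$ on any bounded number of coordinates differ by $o(1)$, uniformly. Their limit laws are determined by their moments, because $P_X$ has an exponential moment. The $W_2$ distances therefore vanish uniformly, and $(x,h)\simeq(x,h')$.

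For general $h$, take approximations from $\cG_0$. A jointly Gaussian copy of $h$ and an approximation has the same mean-square distance as the original pair. The conclusion thus passes to the limit.

As in \eqref{eq:window}, the covariances of $h'$ and $\tilde h$ on any window agree on average. For centered Gaussian laws with covariances $C,C'$, we have $W_2^2\le\|C^{1/2}-C'^{1/2}\|_F^2$. By the Powers--St\o rmer inequality, this is at most the trace norm of $C-C'$. Hence $(x,h')\simeq(x,\tilde h)$.

(c) We first show that $\Loc(x,h)\subset\cF\oplus\cG$. By continuity we may take $h$ in $\cG_0$. By (b) and Lemma~\ref{lem:poly}, it suffices to treat the centered version of a coordinatewise product $\prod_a\sW(K^a_j)$ of atoms.

Expand the product by (D1). Each contraction is a tensor product over its connected components. Components with no free leg are bounded scalars. A component with at least two atoms and a free leg must contain a noise atom. Testing its free legs gives a network, so its Frobenius norm is $o(1)$. Up to $o(1)$ in mean square, the product is therefore
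\[
\sum_{E}c_{E,j}\,\sW\Big(\bigotimes_{a\in E}K^a_j\Big),
\]
where $E$ ranges over sets of untouched atoms and the $c_{E,j}$ are bounded. Centering removes the empty set. A single noise atom contributes an element of $\cG_0$, and every other set contributes an element of $\cF_0$.

Finally, let $u\in\cG$ be orthogonal to every $\cS h^a$. By (b), $(x,h,u)$ is locally equivalent to a tuple whose last entry is independent of the others. Hence $u\perp\Loc(x,h)$, which proves (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:tilt}]
Choose $\zeta^l\in\cG_0$ with $\|\zeta^l-\zeta\|_2^2<1/l$. Let $E_l$ be the set of $n\ge l$ at which two conditions hold: $N^{-1}\E\|\zeta^l-\zeta\|^2\le1/l$, and all cumulants \eqref{eq:cum} for $\zeta^l$ with $r,k\le l$ have norm at most $1/l$. Each $E_l$ belongs to the ultrafilter. At index $n$, use $\zeta^l$ for the largest $l$ with $n\in E_l$, and use zero if there is none. This gives a centered representative of $\zeta$ that satisfies \eqref{eq:cum}.

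Set to zero the coordinates whose variance exceeds $L^2+1$. By \eqref{eq:window} their total energy is $o(N)$, so we still have a representative. Its coordinate cumulants of each order are bounded, so it is moderate.

The cumulant of $V_1,\ldots,V_r$ under the tilt is the series
\[
\sum_{l\ge0}\frac1{l!}\operatorname{cum}(V_1,\ldots,V_r,\underbrace{\theta^\top y,\ldots,\theta^\top y}_{l}),
\]
and $y$ is a bounded linear image of $z$. Tilted cumulants that involve only $x$ are exactly those under the tilt $e^{\tau^\top x}$. The tilted mean of $\zeta_i$ is $\mu_i$. By \eqref{eq:cum}, in the seminorm $|\cdot|_k$, the tilted covariance of $\zeta_i,\zeta_l$ is $\E\zeta_i\zeta_l+o(1)$, and every other tilted cumulant involving $\zeta$ is $o(1)$. By \eqref{eq:window}, we may replace $\E\zeta_i\zeta_l$ by $\Pi_{il}$ on average over the windows.

These are the cumulants of the law that defines $\Psi_j(\tau,\mu)$. Moments are polynomials in cumulants, all the cumulants have bounded seminorm, and the seminorm is submultiplicative. This proves the proposition.
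\end{IEEEproof}

\end{document}
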